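# A Concave Program for Optimal DR-Submodular Maximization and Applications to Stable Mean Field Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field inference for log-submodular models admits a 1/2-approximation, and it is also used as a differentiable layer. We ask whether this guarantee is compatible with a unique fixed point and bounded derivatives. The Double Greedy algorithm of Bian, Buhmann and Krause has exponentially large derivatives, already on a path.

We show that an explicit linear transform of any smooth DR-submodular function becomes *concave* after a coordinate-wise change of variables. Its maximizers on a fixed box attain the *optimal* ratio 1/2. This yields a mean field equation with exactly one solution for every log-submodular model, at every temperature. Coordinate ascent finds the solution from any initialization and in any order. The resulting layer is 1/6-Lipschitz in the marginal gains, in every $\ell_p$ norm, regardless of dimension and interaction strength. No continuous layer has a ratio above 1/2, even with unlimited computation.

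## 1 Introduction

Suppose that a recommender system models the items chosen by a user as a random set $S\subseteq\mathcal V$, with $p(S)\propto\exp(F(S))$ for a submodular utility $F$ [5]. Exact inference is intractable, so the system replaces $p$ by a product distribution. To learn $F$, it backpropagates a loss through the procedure that computes this distribution. The procedure should return a good approximation. It should also respond moderately to changes in $F$, since otherwise its derivatives are of little use for training.

Bian, Buhmann and Krause [2] address the first requirement. They observe that the evidence lower bound (ELBO) is continuous DR-submodular, and their algorithm `DR-DoubleGreedy` maximizes such functions on a box with the optimal ratio 1/2. End-to-end learning is one of their motivations, but they do not study the derivatives of the output.

The two requirements pull in different directions. Strong interactions give the ELBO several local maxima, and its global maximizer can jump as $F$ varies. The constant output $(1/2,\dots,1/2)$ is perfectly stable, but its ratio is only 1/4 [9]. This leads to our question:

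*What is the best approximation ratio of a mean field method that has a unique, stable solution at every temperature?*

The answer is exactly 1/2. Stability thus costs nothing in the worst-case ratio. The reason is that 1/2-approximate DR-submodular maximization can be written as a convex optimization problem.

**Contributions.** i) We construct a concave function, linear in the objective, whose maximizers are 1/2-approximate solutions of box-constrained DR-submodular maximization (Theorem 1). ii) We derive a provable mean field layer with a unique fixed point and a universal Lipschitz constant (Theorem 2). Coordinate ascent for this layer is a contraction, and its derivatives stay bounded at every unrolling depth (Theorem 3). iii) We show that `DR-DoubleGreedy` is exponentially unstable, and that no continuous layer or concave surrogate improves on 1/2 (Observations 1 and 2).

### 1.1 Problem Statement and Related Work

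**Notation.** Let $\mathcal V=\{1,\dots,n\}$. Vectors are boldface. Inequalities between vectors, and scalar functions applied to vectors, are coordinate-wise. We write $\sigma$ for the logistic function, $\operatorname{logit}$ for its inverse, and $H(\mathbf x)$ for the sum of the binary entropies of the $x_i$. Logarithms are natural.

A function $f\in C^2([0,1]^n)$ is *DR-submodular* if all entries of its Hessian are nonpositive. Equivalently, $\nabla f$ is antitone. We consider
$$\max_{\mathbf x\in[0,1]^n}f(\mathbf x).\tag{P}$$
Other boxes reduce to this one by rescaling the coordinates.

For a set function $F$, let $F_i(S)=F(S\cup\{i\})-F(S\setminus\{i\})$ be the marginal gain of $i$. Let $q_{\mathbf x}$ be the product distribution with marginals $\mathbf x$. The multilinear extension $f(\mathbf x)=\mathbb E_{q_{\mathbf x}}F(S)$ satisfies $\nabla_if(\mathbf x)=\mathbb E_{q_{\mathbf x}}F_i(S)$. It is DR-submodular when $F$ is submodular.

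**Background & Related Work.** For nonnegative submodular set functions, a ratio above 1/2 requires exponentially many value queries [9], and Double Greedy attains 1/2 [3]. The continuous versions are due to [2, 11].

The closest works in technique are by Ene and Nguyen [8] and Quinn and Aggarwal [14]; see also [1]. They average the gradient on the two segments joining $\mathbf 0$ and $\mathbf 1$ to a point of $[1/4,3/4]^n$. The resulting vector field certifies the ratio 1/2, and they apply online learning to it. Our Lemma 2 is a variant of their inequality. The integration by parts in our Lemma 1 corresponds to an identity that [8] uses to show that the field is Lipschitz. Their field is not a gradient in general, and [8] bounds the off-diagonal row sums of its Jacobian by three times the diagonal. We move the endpoints of the segments and change the weights and coordinates. This makes the Jacobian both symmetric and diagonally dominant.

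Potentials that integrate the objective along a ray come from non-oblivious local search [10, 18], where the guarantees concern local optima or stationary points. Concave relaxations have been developed for explicitly given DR-submodular polynomials [1, 7]. We know of no earlier concave program with ratio 1/2 for general objectives given by an oracle.

Differentiable versions of Double Greedy appear in [16], and mean field layers for learning set functions in [12]. Özcan, Shi and Ioannidis [13] prove uniqueness and convergence for the usual mean field equation when $\sup|f|<1/n$, without assuming submodularity. That equation can have several solutions at low temperature, so we modify it.

Wainwright [17] showed why the stability of convex variational methods matters for learning. Ravikumar and Lafferty [15] convexify pairwise models through diagonal dominance, and our contraction argument follows the pattern of Dobrushin's condition [6]. Constant-factor bounds on the log-partition function for a class of constrained log-submodular models are given in [4].

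## 2 Mean Field Approximation as a Layer

Let $F$ be submodular, with multilinear extension $f$ and partition function $Z=\sum_S\exp(F(S))$. For every $\mathbf x$,
$$\mathrm{ELBO}_F(\mathbf x):=f(\mathbf x)+H(\mathbf x)\le\log Z .$$
A *layer* is a map $F\mapsto\mathbf x(F)\in[0,1]^n$. We compare two models through the vector $\boldsymbol\delta$ with entries
$$\delta_i=\max_S|F_i(S)-F'_i(S)|.$$
If $F$ and $F'$ differ by external fields, $\delta_i$ is the size of the change in the $i$th field. A bound in terms of $\|\boldsymbol\delta\|_\infty$ allows all fields to change at once, even though $\max_S|F(S)-F'(S)|$ then grows with $n$.

Two observations delimit what can be expected. Both are proved in Appendix A.

**Observation 1.** *Let $F_h(S)=(\log 15)\operatorname{cut}(S)+h\,\mathbb 1[1\in S]$ on the path $1,2,\dots,n$, with $n\ge2$. Run `DR-DoubleGreedy` on its ELBO in this order, solving the one-dimensional subproblems exactly. At $h=0$ the output satisfies*
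$$\left|\frac{dx_{n-1}}{dh}\right|\ge\frac{1.1^{\,n-1}}{2\log15}.$$

**Observation 2.** *Let $n=2$, and let $F$ range over the nonnegative submodular functions. Let $Y$ be a nonempty compact convex subset of a Euclidean space. Suppose that a surrogate $L(F,\mathbf y)\in\mathbb R$ and a decoder $\pi(F,\mathbf y)\in[0,1]^2$ are jointly continuous, and that $L$ is concave in $\mathbf y\in Y$. For every $\alpha>1/2$ and every $C$, there are an $F$ and a maximizer $\mathbf y$ of $L(F,\cdot)$ with*
$$\mathrm{ELBO}_F(\pi(F,\mathbf y))<\alpha\max_{\mathbf x}\mathrm{ELBO}_F(\mathbf x)-C.$$

Taking $Y$ to be a single point covers every continuous layer.

## 3 A Concave Program for Continuous DR-Submodular Maximization

### 3.1 A Concave Surrogate with Ratio 1/2

Let $v(x)=\min(x,1-x)$, and define four more scalar functions.

| | $x\le 1/2$ | $x\ge1/2$ |
|---|---|---|
| $a(x)$ | $x$ | $x-2(x-\frac12)^2$ |
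| $b(x)$ | $1-x-2(x-\frac12)^2$ | $1-x$ |
| $w(x)$ | $1-\frac1{4x}$ | $\frac1{4(1-x)}$ |
| $\varphi(x)$ | $2x^2$ | $1-2(1-x)^2$ |

The function $w$ is used only on $(0,1)$. The map $\varphi$ is an increasing bijection of $[0,1]$, and it sends $[1/4,3/4]$ onto $[1/8,7/8]$. Throughout, $\mathbf y=\varphi(\mathbf x)$, $\mathbf a=a(\mathbf x)$, $\mathbf b=b(\mathbf x)$, $v_i=v(x_i)$ and $w_i=w(x_i)$.

The surrogate is
$$\Phi_f(\mathbf y)=\int_0^1\frac{f(s\mathbf a)-f(\mathbf 0)+f(\mathbf 1-s\mathbf b)-f(\mathbf 1)}{s}\,ds.\tag{1}$$
It is linear in $f$. Its gradient will be expressed through
$$A_i=\int_0^1\nabla_if(s\mathbf a)\,ds,\qquad B_i=\int_0^1\nabla_if(\mathbf 1-s\mathbf b)\,ds,\qquad G_i(\mathbf x)=(1-w_i)A_i+w_iB_i.\tag{2}$$
Up to sign, the field of [8] is (2) with $a(x)=w(x)=x$ and $b(x)=1-x$.

**Theorem 1.** *For every DR-submodular $f\in C^2([0,1]^n)$, the function $\Phi_f$ is concave on $[0,1]^n$. If $\mathbf y$ maximizes $\Phi_f$ over $[1/8,7/8]^n$ and $\mathbf x=\varphi^{-1}(\mathbf y)$, then*
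$$f(\mathbf x)\ge\frac12\max_{\mathbf o\in[0,1]^n}f(\mathbf o)+\frac14\,[f(\mathbf 0)+f(\mathbf 1)].$$

**Proof Sketch.** The details are in Appendix B. Increasing $x_i$ shifts weight in $G_i$ from $A_i$ to the smaller number $B_i$. By DR-submodularity, the gap $A_i-B_i$ also bounds the total interaction of $i$ with all coordinates. The four functions are chosen so that the first effect dominates the second.

**Lemma 1.** *On $(0,1)^n$ we have $\nabla\Phi_f(\mathbf y)=\mathbf G(\mathbf x)$ and $-\nabla^2\Phi_f=\operatorname{diag}(\mathbf d)+\mathbf N$. Here $\mathbf N$ is symmetric, $N_{ii}\ge0$, and*
$$d_i=\frac{A_i-B_i}{16v_i^3}\ge0,\qquad \sum_j|N_{ij}|\,v_j^2\le d_iv_i^2.\tag{3}$$
*If $f$ is multilinear, then $N_{ii}=0$.*

The two segments in (1) do not meet, since their endpoints are $\mathbf a\le\mathbf x$ and $\mathbf 1-\mathbf b\ge\mathbf x$. The distance between these endpoints in coordinate $i$ is $2(x_i-1/2)^2$. The Double Greedy analysis has enough slack to pay for it.

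**Lemma 2.** *For all $\mathbf x\in(0,1)^n$ and $\mathbf o\in[0,1]^n$,*
$$f(\mathbf x)\ge\frac12f(\mathbf o)+\frac14[f(\mathbf 0)+f(\mathbf 1)]+\sum_iG_i(\mathbf x)\Big(x_i-\frac14-\frac{o_i}2\Big).\tag{4}$$

Lemma 1 gives concavity. At a maximizer, every term of the last sum in (4) is nonnegative.

### 3.2 Extension to Mean Field Inference

Let $f$ now be the multilinear extension of a submodular $F$. We replace the usual equation $x_i=\sigma(\nabla_if(\mathbf x))$ by
$$x_i=\frac14+\frac12\,\sigma\big(G_i(\mathbf x)\big),\qquad i\in\mathcal V.\tag{5}$$
Put
$$r(x)=\operatorname{logit}\big(2x-\tfrac12\big),\qquad R(y)=\int_{1/2}^yr(\varphi^{-1}(s))\,ds .$$
Then (5) says $r(x_i)=G_i(\mathbf x)$. This is the stationarity condition of the strictly concave function
$$L_F(\mathbf y)=\Phi_f(\mathbf y)-\sum_iR(y_i),\qquad\mathbf y\in[1/8,7/8]^n.$$

**Theorem 2.** *For every submodular $F$, equation (5) has exactly one solution $\mathbf x(F)$. The solution is continuously differentiable in $F$ and equivariant under relabeling of $\mathcal V$. It satisfies*
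$$\mathrm{ELBO}_F(\mathbf x(F))\ge\frac12\log Z+\frac14[F(\emptyset)+F(\mathcal V)]+\frac n4.\tag{6}$$
*For all submodular $F,F'$ and all $1\le p\le\infty$,*
$$\|\mathbf x(F)-\mathbf x(F')\|_p\le\frac16\|\boldsymbol\delta\|_p,\qquad\|\operatorname{logit}\mathbf x(F)-\operatorname{logit}\mathbf x(F')\|_p\le\frac89\|\boldsymbol\delta\|_p.\tag{7}$$

There is no restriction on the magnitude of $F$, so the theorem holds at every temperature. Since $\log Z\ge\max\mathrm{ELBO}_F$, inequality (6) implies the guarantee that [2] proves for `DR-DoubleGreedy`. On the path of Observation 1, the total change in all coordinates is at most $|h|/6$.

The solution can be computed by exact coordinate maximization of $L_F$. For multilinear $f$, the numbers $A_i\ge B_i$ do not depend on $x_i$. Each update is therefore a monotone scalar equation.

> **Algorithm 1:** `Concave-MeanField`
>
> **Input:** a submodular $F$, any $\mathbf x\in[1/4,3/4]^n$, and a number $T$ of epochs.
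>
> In each epoch, do the following for every $i\in\mathcal V$, in any order or in parallel:
> 1. Compute $A_i$ and $B_i$ at the current $\mathbf x$.
> 2. Set $x_i$ to the unique $z\in(1/4,3/4)$ with $r(z)+w(z)(A_i-B_i)=A_i$.
>
> **Output:** the final iterate $\mathbf x^T$.

The rate depends on the interaction strength $\Delta$, which is unaffected by external fields. Set
$$\Delta=\max_i\,[F_i(\emptyset)-F_i(\mathcal V)],\qquad\rho=\frac{\Delta}{\Delta+3},\qquad\Gamma=\max_{i,S}|F_i(S)|.$$

**Theorem 3.** *Algorithm 1 has the following properties.*

1. *$\|\mathbf x^T-\mathbf x(F)\|_\infty\le\rho^T$. If $T\ge(1+\Delta/3)\log(4\Gamma+5)$, then*
$$\mathrm{ELBO}_F(\mathbf x^T)\ge\tfrac12\log Z+\tfrac14[F(\emptyset)+F(\mathcal V)].\tag{8}$$
2. *For a fixed initialization and update schedule, $\|\mathbf x^T(F)-\mathbf x^T(F')\|_\infty\le\|\boldsymbol\delta\|_\infty/6$ for every $T$.*
3. *If each update uses estimates $\hat A_i\ge\hat B_i$ with errors at most $\eta$, then $\|\mathbf x^T-\mathbf x(F)\|_\infty\le\rho^T+\eta(\Delta+3)/18$.*

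In particular, distant parts of a model have exponentially little influence on the output.

**Corollary 1.** *Fix a graph on $\mathcal V$. Suppose that, for every $j$, the gains $F_j(S)$ and $F'_j(S)$ depend only on which neighbors of $j$ lie in $S$. If $F_j=F'_j$ for all $j$ at distance less than $T$ from $i$, then $|x_i(F)-x_i(F')|\le2\rho^T$, where $\rho$ is the larger of the two rates.*

**Exactness for Independent Variables.** The coordinates of $\mathbf x(F)$ lie in $(1/4,3/4)$, even under strong external fields. An optional last step removes this restriction. Let $\hat x_i(F)$ be the projection of $x_i(F)$ onto the interval $[\sigma(F_i(\mathcal V)),\sigma(F_i(\emptyset))]$.

**Corollary 2.** *The layer $\hat{\mathbf x}$ satisfies (6), returns the exact marginals when $F$ is modular, and obeys*
$$\|\operatorname{logit}\hat{\mathbf x}(F)-\operatorname{logit}\hat{\mathbf x}(F')\|_\infty\le\|\boldsymbol\delta\|_\infty .$$
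*The constant 1 is optimal among layers that are exact for modular $F$.*

## 4 Efficient Methods for Calculating the Updates

### 4.1 Models with a Tractable Multilinear Extension

The integrands in (2) are polynomials in $s$ of degree at most $n-1$. Each integral is therefore determined by $n$ evaluations of $\nabla_if$. This covers the facility location, FLID, set cover and finite-order Gibbs models, for which [2] gives closed forms.

For a pairwise model $f(\mathbf x)=\sum_i\theta_ix_i-\sum_{i<j}J_{ij}x_ix_j$ with $J_{ij}=J_{ji}\ge0$, one gets
$$A_i=\theta_i-\frac12\sum_{j\ne i}J_{ij}a_j,\qquad B_i=\theta_i-\sum_{j\ne i}J_{ij}\Big(1-\frac{b_j}2\Big).$$

### 4.2 General Case: Value Queries

Draw $s$ and $U_1,\dots,U_n$ independently and uniformly from $[0,1]$. Let
$$S^-=\{j:U_j<sa_j\},\qquad S^+=\{j:U_j<1-sb_j\}.$$
Then $F_i(S^-)$ and $F_i(S^+)$ are unbiased estimates of $A_i$ and $B_i$. They lie in an interval of length $\Delta$. Since $S^-\subseteq S^+$, they also satisfy $F_i(S^-)\ge F_i(S^+)$.

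By Hoeffding's inequality, $O(1+\Delta^2\eta^{-2}\log(4nT/\gamma))$ samples per update meet the hypothesis of Theorem 3(3) with probability at least $1-\gamma$. As shown in Appendix C.2, accuracy $1/(4\Gamma+5)$ suffices for (8). Since $\Delta\le2\Gamma$, this takes $n\log(2n/\gamma)\cdot\operatorname{poly}(1+\Gamma)$ value queries.

## 5 Conclusions

The optimal ratio for box-constrained DR-submodular maximization is attained by a concave program. For log-submodular models, this gives a provable mean field layer with a unique solution and bounded derivatives at all temperatures. Continuity alone rules out any larger ratio.

Our guarantees concern the value of the ELBO and the stability of the output. The output need not be a stationary point of the ELBO, and we do not bound its distance from the true marginals. Our bound on the number of epochs grows linearly with $\Delta$. We have not evaluated the layer experimentally.

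# Appendix

## A Obstacles to Stability

### A.1 Proof of Observation 1

We recall the algorithm of [2]. It maintains two vectors, initially $\mathbf 0$ and $\mathbf 1$. At step $i$ it maximizes the objective over coordinate $i$ of each vector. It then sets this coordinate, in both vectors, to the average of the two maximizers, weighted by the respective gains.

Let $J=\log15$ and $\psi(s)=\log(1+\exp s)$. Put $s_1=h$, and $s_i=J(1-2x_{i-1})$ for $1<i<n$. At step $i<n$, the derivative $\nabla_if$ equals $s_i+J$ at the lower vector and $s_i-J$ at the upper vector. The two maximizers of the ELBO are $\sigma(s_i+J)$ and $\sigma(s_i-J)$. Their gains are $\psi(J+s_i)$ and $\psi(J-s_i)$. Hence $x_i=\zeta(s_i)$, where
$$\zeta(s)=\frac{\psi(J+s)\,\sigma(s+J)+\psi(J-s)\,\sigma(s-J)}{\psi(J+s)+\psi(J-s)}.$$
We have $\zeta(0)=1/2$, so all $s_i$ vanish at $h=0$. Moreover,
$$\zeta'(0)=\sigma'(J)+\frac{\sigma(J)(2\sigma(J)-1)}{2\psi(J)}.$$
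Substituting $\sigma(J)=15/16$ and $\psi(J)=\log 16$ gives
$$\kappa:=2J\zeta'(0)=\frac{15}{128}\log15+\frac{105}{128}\cdot\frac{\log15}{\log16}=1.118\ldots$$
At $h=0$, the chain rule gives $dx_1/dh=\kappa/(2J)$ and $dx_i/dh=-\kappa\,dx_{i-1}/dh$ for $1<i<n$. ∎

### A.2 Proof of Observation 2

For $\tau\in[0,1]$, let $F^\tau$ be the directed cut function with multilinear extension
$$f^\tau(\mathbf x)=M\,[\tau x_1(1-x_2)+(1-\tau)x_2(1-x_1)].$$
Its maximum ELBO is at least $M/2$. Choose $M>0$ with $\alpha M/2-C-2\log2>M/4$.

Suppose that the claim fails. Then $\mathbf x=\pi(F^\tau,\mathbf y)$ satisfies $f^\tau(\mathbf x)>M/4$ on the whole set
$$\mathcal M=\{(\tau,\mathbf y):\mathbf y\text{ maximizes }L(F^\tau,\cdot)\}.$$
Since $f^\tau\le M/4$ on the diagonal, $x_1-x_2$ never vanishes on $\mathcal M$. For each $\tau$ the maximizers form a nonempty convex set. The sign of $x_1-x_2$ therefore depends only on $\tau$.

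The set $\mathcal M$ is compact, by continuity of $L$. Its subsets $\{x_1\ge x_2\}$ and $\{x_1\le x_2\}$ thus project onto two disjoint compact sets that cover $[0,1]$. The first contains $1$, because $x_1\le x_2$ implies $f^1(\mathbf x)\le M/4$. The second contains $0$ for the symmetric reason. This contradicts the connectedness of $[0,1]$. ∎

## B Proofs for the Concave Program

The functions $a,b,w,\varphi$ are $C^1$ on $(0,1)$. Checking each half of the interval gives
$$\varphi'=4v,\qquad a'=4v(1-w),\qquad b'=-4vw,\qquad w'=\frac1{4v^2},\tag{9}$$
$$v\le a\le x,\qquad v\le b\le1-x,\qquad\max(|w|,|1-w|)=\frac1{4v}.\tag{10}$$
Also $a(1-x)=b(x)$ and $w(1-x)=1-w(x)$. On $[1/4,3/4]$ we have $0\le w\le1$.

### B.1 Proof of Lemma 1

By (9),
$$\frac{da_i}{dy_i}=1-w_i,\qquad\frac{db_i}{dy_i}=-w_i,\qquad\frac{dw_i}{dy_i}=\frac1{16v_i^3}.$$
Differentiating (1) under the integral gives $\nabla_i\Phi_f=(1-w_i)A_i+w_iB_i=G_i$.

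Define
$$P_{ij}=-\int_0^1s\,\nabla^2_{ij}f(s\mathbf a)\,ds,\qquad Q_{ij}=-\int_0^1s\,\nabla^2_{ij}f(\mathbf 1-s\mathbf b)\,ds.$$
Both matrices are symmetric and entrywise nonnegative. We have $\partial A_i/\partial y_j=-(1-w_j)P_{ij}$ and $\partial B_i/\partial y_j=-w_jQ_{ij}$. Differentiating $G_i$ therefore gives $-\nabla^2\Phi_f=\operatorname{diag}(\mathbf d)+\mathbf N$, with $d_i$ as in (3) and
$$N_{ij}=(1-w_i)(1-w_j)P_{ij}+w_iw_jQ_{ij}.$$
This matrix is symmetric. Its diagonal is nonnegative, and it is zero if $f$ is multilinear.

Integration by parts in (2) gives
$$A_i=\nabla_if(\mathbf a)+\sum_jP_{ij}a_j,\qquad B_i=\nabla_if(\mathbf 1-\mathbf b)-\sum_jQ_{ij}b_j.\tag{11}$$
Since $\mathbf a\le\mathbf 1-\mathbf b$, we have $\nabla_if(\mathbf a)\ge\nabla_if(\mathbf 1-\mathbf b)$. Together with $a_j,b_j\ge v_j$, this yields
$$A_i-B_i\ge\sum_j(P_{ij}+Q_{ij})\,v_j\ge0.$$
By (10), $|N_{ij}|\le(P_{ij}+Q_{ij})/(16v_iv_j)$. Consequently,
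$$\sum_j|N_{ij}|v_j^2\le\frac1{16v_i}\sum_j(P_{ij}+Q_{ij})v_j\le\frac{A_i-B_i}{16v_i}=d_iv_i^2.\qquad∎$$

### B.2 Proof of Lemma 2

**Step I: moving into the box $[\mathbf a,\mathbf 1-\mathbf b]$.** By (2),
$$f(\mathbf a)=f(\mathbf 0)+\sum_ia_iA_i,\qquad f(\mathbf 1-\mathbf b)=f(\mathbf 1)-\sum_ib_iB_i.\tag{12}$$
Define $o_i(s)=(1-o_i)sa_i+o_i(1-sb_i)$. Then $\mathbf o(0)=\mathbf o$ and $s\mathbf a\le\mathbf o(s)\le\mathbf 1-s\mathbf b$. Since $\nabla f$ is antitone,
$$\frac d{ds}f(\mathbf o(s))\ge\sum_i\big[(1-o_i)a_i\nabla_if(\mathbf 1-s\mathbf b)-o_ib_i\nabla_if(s\mathbf a)\big].$$
Integrating gives
$$f(\mathbf o(1))\ge f(\mathbf o)+\sum_i\big[(1-o_i)a_iB_i-o_ib_iA_i\big].\tag{13}$$

**Step II: moving inside the box.** The box $[\mathbf a,\mathbf 1-\mathbf b]$ contains $\mathbf x$. On this box, (11) implies $B_i\le\nabla_if\le A_i$. Hence every $\mathbf z$ in it satisfies
$$f(\mathbf x)\ge f(\mathbf z)+\sum_i\big[(x_i-z_i)_+B_i-(z_i-x_i)_+A_i\big].$$
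Apply this once with $\mathbf z=\mathbf a$, once with $\mathbf z=\mathbf 1-\mathbf b$, and twice with $\mathbf z=\mathbf o(1)$. Write $m_i=1-a_i-b_i$. Note that $x_i=1-b_i$ if $x_i\ge1/2$, and $x_i=a_i$ otherwise. Adding the four inequalities and using (12) and (13), we obtain
$$4f(\mathbf x)-2f(\mathbf o)-f(\mathbf 0)-f(\mathbf 1)\ge\sum_iE_i,$$
where, dropping the index $i$,
$$E=aA-bB+2(1-o)aB-2obA+\begin{cases}(3-2o)\,mB,&x\ge1/2,\\-(1+2o)\,mA,&x\le1/2.\end{cases}$$

**Step III: a scalar inequality.** It remains to prove $E\ge(4x-1-2o)\,G$ whenever $A\ge B$. The substitution $(x,o,A,B)\mapsto(1-x,1-o,-B,-A)$ exchanges the two cases and preserves both sides. So we may assume $x=1/2+e$ with $0\le e<1/2$. Then
$$a=\tfrac12+e-2e^2,\qquad b=\tfrac12-e,\qquad a+m=x,\qquad1-w=\frac{1-4e}{2-4e}.$$
The coefficient of $A$ in $E$ is $a-2ob$. The coefficients of $A$ and $B$ sum to
$$c:=(3-2o)(a+m)-(1+2o)b=4x-1-2o=1+4e-2o.$$
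Therefore $E-cG=[a-2ob-(1-w)c]\,(A-B)$. Now
$$(2-4e)(a-2ob)=1-8e^2+8e^3-2o(1-2e)^2,$$
$$(1-4e)\,c=1-16e^2-2o(1-4e).$$
The difference of these expressions is $8e^2(1+e-o)$. Hence
$$E-cG=\frac{4e^2(1+e-o)}{1-2e}\,(A-B)\ge0.\qquad∎$$

### B.3 Proof of Theorem 1

Let $\mathbf W=\operatorname{diag}(v_1^2,\dots,v_n^2)$. By (3), the symmetric matrix $\mathbf W(\operatorname{diag}(\mathbf d)+\mathbf N)\mathbf W$ is diagonally dominant with a nonnegative diagonal. It is therefore positive semidefinite, and $\Phi_f$ is concave on the open cube. The integrand in (1) is uniformly bounded, since $f$ is Lipschitz. So $\Phi_f$ is continuous on the closed cube, and concave there as well.

Let $\mathbf y$ be a maximizer over $[1/8,7/8]^n$. Then $G_i>0$ forces $x_i=3/4$, and $G_i<0$ forces $x_i=1/4$. Since $1/4+o_i/2\in[1/4,3/4]$, every term of the sum in (4) is nonnegative. ∎

## C Proofs for the Mean Field Layer

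We first bound the curvature of $R$. For $x\in(1/4,3/4)$ and $t=2x-1/2$,
$$t(1-t)=\big(2v-\tfrac12\big)\big(\tfrac32-2v\big)=\tfrac43v^2-\tfrac1{12}(8v-3)^2\le\tfrac43v^2.$$
Since $r'(x)=2/(t(1-t))$, the numbers $k_i:=R''(y_i)=r'(x_i)/(4v_i)$ satisfy
$$k_iv_i^2\ge\frac3{8v_i}\ge\frac34.\tag{14}$$

To compare two models, we use the submodular functions $F^\tau=(1-\tau)F+\tau F'$, $\tau\in[0,1]$. Let $\mathbf g$ be the derivative of $\mathbf G$ with respect to $\tau$ at fixed $\mathbf x$. On $[1/4,3/4]^n$, the value $G_i$ is an average of the gains $F_i(S)$, with nonnegative weights that depend only on $\mathbf x$. Hence
$$|g_i|\le\delta_i.\tag{15}$$

### C.1 Proof of Theorem 2

**Existence and uniqueness.** The function $R$ is continuous and strictly convex on $[1/8,7/8]$. Its derivative tends to $-\infty$ at the left endpoint and to $+\infty$ at the right endpoint. The gradient of $\Phi_f$ is bounded on $[1/8,7/8]^n$. Thus the strictly concave function $L_F$ has a unique maximizer, which is interior and is its only stationary point. Equivariance follows from uniqueness.

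The map $(F,\mathbf y)\mapsto\nabla L_F(\mathbf y)$ is $C^1$, and its Jacobian in $\mathbf y$ is negative definite for submodular $F$. The implicit function theorem shows that $\mathbf x(F)$ is $C^1$.

**Approximation.** Let $\mathbf x=\mathbf x(F)$ and $\mathbf t=2\mathbf x-\frac12\mathbf 1=\sigma(\mathbf G)$. Lemma 2 with $\mathbf o=\mathbf 1_S$ gives
$$F(S)\le2f(\mathbf x)-\tfrac12[F(\emptyset)+F(\mathcal V)]+\langle\mathbf G,\mathbf 1_S-\mathbf t\rangle .$$
Moreover,
$$\log\sum_S\exp\langle\mathbf G,\mathbf 1_S-\mathbf t\rangle=\sum_i\big[\log(1+\exp G_i)-t_iG_i\big]=H(\mathbf t).$$
Each $x_i$ is at least as close to $1/2$ as $t_i$, so $H(\mathbf t)\le H(\mathbf x)$. It follows that
$$\log Z\le2\,\mathrm{ELBO}_F(\mathbf x)-H(\mathbf x)-\tfrac12[F(\emptyset)+F(\mathcal V)].$$
The binary entropy exceeds $1/2$ on $[1/4,3/4]$. Thus $H(\mathbf x)\ge n/2$, which proves (6).

**Stability.** Let a dot denote the derivative along $\tau\mapsto\mathbf x(F^\tau)$. Differentiating $R'(y_i)=G_i$ gives
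$$\big(\operatorname{diag}(\mathbf k+\mathbf d)+\mathbf N\big)\dot{\mathbf y}=\mathbf g.$$
We bound the linear map $\mathbf g\mapsto\dot{\mathbf x}$ defined by this system. Write $\dot y_i=v_i^2\xi_i$, so that $\dot x_i=v_i\xi_i/4$. Row $i$ implies
$$(k_i+d_i)v_i^2|\xi_i|\le|g_i|+\sum_j|N_{ij}|v_j^2|\xi_j|.\tag{16}$$

First choose $i$ with $|\xi_i|$ maximal. By (3) and (14), $\frac34\|\boldsymbol\xi\|_\infty\le\|\mathbf g\|_\infty$. Hence
$$\|\dot{\mathbf x}\|_\infty\le\tfrac18\|\boldsymbol\xi\|_\infty\le\tfrac16\|\mathbf g\|_\infty.$$

Next multiply (16) by $v_i^2$ and sum over $i$. By symmetry of $\mathbf N$ and (3), the double sum is at most $\sum_jd_jv_j^4|\xi_j|$. Canceling this term and using (14), we get
$$\tfrac32\|\dot{\mathbf x}\|_1=\tfrac38\sum_iv_i|\xi_i|\le\sum_ik_iv_i^4|\xi_i|\le\sum_iv_i^2|g_i|\le\tfrac14\|\mathbf g\|_1.$$

The map thus has norm at most $1/6$ on both $\ell_\infty$ and $\ell_1$. By the Riesz–Thorin theorem, the same bound holds on every $\ell_p$. Using (15) and integrating over $\tau$ proves the first inequality of (7). The second follows because $\operatorname{logit}'\le16/3$ on $[1/4,3/4]$. ∎

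### C.2 Proof of Theorem 3

We use the coordinates
$$u_i=\int_{1/2}^{x_i}\frac{4\,ds}{v(s)},\qquad\text{so that}\qquad dy_i=v_i^2\,du_i .$$
The box $[1/4,3/4]^n$ becomes a cube of side $8\log2$, and $\|\mathbf x-\mathbf x'\|_\infty\le\|\mathbf u-\mathbf u'\|_\infty/8$.

Consider one update of coordinate $i$, and let $u_i^+$ be its new value. The updated point satisfies $R'(y_i)=G_i$. Differentiate this equation with respect to the other coordinates and $\tau$. Since $N_{ii}=0$,
$$(k_i+d_i)v_i^2\,du_i^+=g_i\,d\tau-\sum_{j\ne i}N_{ij}v_j^2\,du_j,$$
with all coefficients evaluated at the updated point. Put
$$c=d_iv_i^2=\frac{A_i-B_i}{16v_i}.$$
By (3), (14) and (15),
$$|du_i^+|\le\frac{c\,\|d\mathbf u\|_\infty+\delta_i|d\tau|}{c+3/4}.\tag{17}$$

**Part 1.** Fix $F$. We have $A_i-B_i\le\Delta$ and $v_i\ge1/4$, so $c\le\Delta/4$ and $c/(c+3/4)\le\rho$. Integrating (17) along segments in the cube shows that $\mathbf u\mapsto u_i^+$ is $\rho$-Lipschitz in $\ell_\infty$.

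Let $\mathbf u^*$ correspond to $\mathbf x(F)$, which is fixed by every update. Then
$$|u_i^+-u_i^*|\le\rho\,\|\mathbf u-\mathbf u^*\|_\infty.$$
The distance to $\mathbf u^*$ never increases, and each epoch shrinks it by a factor of at most $\rho$. Hence $\|\mathbf x^T-\mathbf x(F)\|_\infty\le\rho^T\log2\le\rho^T$.

For the stated $T$, we have $\rho^T\le\exp(-3T/(\Delta+3))\le1/(4\Gamma+5)$. On $[1/4,3/4]^n$, each partial derivative of the ELBO has absolute value at most $\Gamma+\log3$. At accuracy $1/(4\Gamma+5)$, the loss in the ELBO is therefore at most
$$n\,\frac{\Gamma+\log3}{4\Gamma+5}\le\frac n4.$$
So (6) implies (8).

**Part 2.** Run the algorithm on $F^\tau$. Initially $d\mathbf u/d\tau=\mathbf 0$. By (17), every update preserves the bound $\|d\mathbf u/d\tau\|_\infty\le\frac43\|\boldsymbol\delta\|_\infty$. Integrate over $\tau$ and divide by 8.

**Part 3.** Interpolate linearly between $(A_i,B_i)$ and $(\hat A_i,\hat B_i)$. This preserves $A_i\ge B_i$, and hence $c\ge0$. Differentiating the scalar update equation gives
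$$(k_iv_i^2+c)\,du_i^+=(1-w_i)\,dA_i+w_i\,dB_i.$$
The estimation error therefore changes $u_i^+$ by at most $4\eta/3$.

Let $D=4\eta/(3(1-\rho))$. An inexact update satisfies
$$|u_i^+-u_i^*|-D\le\rho\,\big(\|\mathbf u-\mathbf u^*\|_\infty-D\big).$$
As in Part 1, each epoch shrinks $(\|\mathbf u-\mathbf u^*\|_\infty-D)_+$ by a factor of at most $\rho$. The claim follows from $D/8=\eta(\Delta+3)/18$. ∎

### C.3 Proofs of the Corollaries

**Corollary 1.** Run parallel updates for both models from $(1/2,\dots,1/2)$. The update of $j$ uses only $F_j$ and the current coordinates of the neighbors of $j$. By induction, after $k\le T$ epochs the two runs agree at all vertices within distance $T-k$ of $i$. In particular, they agree at $i$ after $T$ epochs. Apply Theorem 3(1) to each run. ∎

**Corollary 2.** Whatever the other coordinates are,
$$F_i(\mathcal V)-\operatorname{logit}x_i\le\nabla_i\mathrm{ELBO}_F(\mathbf x)\le F_i(\emptyset)-\operatorname{logit}x_i.$$
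Projecting the coordinates one at a time therefore never decreases the ELBO. So (6) is preserved.

The number $\operatorname{logit}\hat x_i$ is the median of $F_i(\mathcal V)$, $\operatorname{logit}x_i(F)$ and $F_i(\emptyset)$. When $F$ is replaced by $F'$, each of these moves by at most $\|\boldsymbol\delta\|_\infty$, by (7) and the definition of $\boldsymbol\delta$. The same then holds for their median.

For modular $F$, the gain $F_i$ is constant and $\hat x_i=\sigma(F_i)$ is the exact marginal. For two modular functions, any exact layer attains the Lipschitz bound with equality. The constant 1 is therefore optimal. ∎
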